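# How Often Can Lasso Select the True Model without the Irrepresentable Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical predictors are random and often heavy-tailed. For such data we find the largest asymptotic probability with which the lasso path can contain the true signed model when the strict irrepresentable condition fails. Suppose that the number of relevant variables is fixed, the predictors are normalized and have $r$ finite moments, and independent Gaussian predictors bring the dimension to $\exp(n^{c+o(1)})$, where $0\le c<1$. The answer is $3/4$ for $r\ge4$, $\min\{1/2+1/r,\,1-c/4\}$ for $8/3\le r<4$, and $1$ for $2\le r<8/3$. Hence the condition is necessary for consistency under $8/3$ moments, and under no smaller number. Without normalization the threshold is $2$. The noise needs only a finite variance.

**Keywords** Lasso, Model selection, Irrepresentable condition, Heavy tails, Random walk

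**2020 MR Subject Classification** 62J07, 62J05, 60G50

## 1 Introduction

The lasso of Tibshirani [15] estimates a regression vector and sets some of its entries to zero. Its whole solution path can be computed at once [3], so it is common to judge the method by whether the true model appears somewhere on that path.

Take the sparse linear model $y_n=X_n\beta+\epsilon_n$ and the estimator
$$
\widehat\beta_n(\lambda)\in\mathop{\rm argmin}_{b\in\mathbb R^{p_n}}\Big\{\frac12\|y_n-X_nb\|_2^2+\lambda\sum_jw_j|b_j|\Big\}.
$$
The *normalized* lasso has $w_j=\|X_{j,n}\|_2/\sqrt n$, which amounts to the usual rescaling of the columns. The *raw* lasso has $w_j=1$. Let $\mathcal E_n(\lambda)$ be the event that some minimizer has the sign vector of $\beta$, and set
$$
\rho_n=P\big(\mathcal E_n(\lambda)\text{ occurs for some }\lambda>0\big).
$$
No tuning rule, data-driven or not, succeeds with probability greater than $\rho_n$.

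Write $S$ for the support of $\beta$, $s={\rm sign}(\beta_S)$, and $C$ for the correlation matrix of the predictors. The irrepresentable condition of Zhao and Yu [20], also found in [12, 21], is
$$
\theta:=\max_{j\notin S}|C_{jS}C_{SS}^{-1}s|<1.\tag{1.1}
$$
In the classical setting (1.1) is sufficient for consistency and $\theta\le1$ is necessary. For a fixed design with $\theta>1$ and symmetric noise, Wainwright [17] bounded the success probability by $1/2$; see also [14]. Lahiri [11] gave necessary and sufficient conditions for fixed designs in high dimension. Limit laws along a given sequence $\lambda_n$ go back to [10]. For random designs with four moments, the strict inequality (1.1) is known to be necessary; see Yuan and Lin [19] and Bach [1]. To our knowledge, neither the value of $\rho_n$ at $\theta=1$ nor the role of the moment assumption has been determined.

Our question comes from Yang and Yang [18]. With stock data in mind, they argued that the lasso can select the true model without (1.1), and they displayed two simulated paths on which it does. Their stated conditions do not imply consistency, as Section 4 explains. However, both successful examples have a random design with $\theta$ exactly equal to one, where the bound $1/2$ does not apply. How often does such a success occur, and can it occur with probability tending to one?

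We answer this for fixed sparsity and $\log p_n=n^{c+o(1)}$, in the setting of Section 2. Let $\rho^*(r,c)$ be the supremum of $\liminf_n\rho_n$ over all models in which (1.1) fails and the predictors have $r$ finite moments. For the normalized lasso we prove
$$
\rho^*(r,c)=\begin{cases}1,&2\le r<8/3,\\[2pt] \min\Big\{\dfrac12+\dfrac1r,\ 1-\dfrac c4\Big\},&8/3\le r<4,\\[6pt] 3/4,&r\ge4.\end{cases}\tag{1.2}
$$
All values above $1/2$ come from $\theta=1$. The value $1$ is attained with a deterministic tuning parameter and with the correlations of the second example in [18]. In fixed dimension, $\rho^*$ jumps from $1$ to $7/8$ at $r=8/3$. At $r=3$, roughly the tail index reported for stock returns [6], it equals $5/6$. We also give exact asymptotic formulas for $\rho_n$ in individual models. For the raw lasso, (1.1) is necessary as soon as $r>2$, but not for $r=2$.

The reason for (1.2) is that the sample version of $\theta-1$, multiplied by $n$, is a random walk plus a quadratic term. The walk grows no faster than $n^{2/r}$, and this limits how often it can be negative. The quadratic term can have a fixed sign, and it can outweigh the noise precisely when $r<8/3$.

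Section 2 gives the setting and the main tools. Section 3 proves (1.2) and the related results. Section 4 evaluates the examples of [18]. The tools are proved in Section 5.

## 2 Data Setting, Notations and Conditions

Let $S=\{1,\dots,q\}$. The vector $\beta_S$ is fixed and has no zero entry. Fix $d$ with $q<d\le p_n$. We use the following conditions throughout.

**(A1)** The rows of the first $d$ columns of $X_n$ are i.i.d. copies of a vector $x$ with mean zero. Its covariance matrix $C$ is positive definite with unit diagonal.

**(A2)** The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $X_n$.

**(A3)** The other entries of $X_n$ are i.i.d. $N(0,1)$ and independent of the first $d$ columns. Also $\log p_n=n^{c+o(1)}$ for some $0\le c<1$.

The laws in (A1) and (A2) do not depend on $n$. The case $c=0$ includes fixed and polynomial dimension, and $c>0$ is the ultra-high dimensional setting. Put $\tau_n=\sqrt{(\log p_n)/n}$.

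Let $C_n$ be the Gram matrix of the first $d$ columns, divided by $n$. For a positive definite matrix $M$, put $w_j(M)=\sqrt{M_{jj}}$ for the normalized lasso and $w_j(M)=1$ for the raw lasso. Let $D(M)={\rm diag}(w_1(M),\dots,w_q(M))$. For $q<j\le d$ define
$$
a_j=C_{SS}^{-1}C_{Sj},\qquad\theta_j=a_j's,\qquad F_j(M)=M_{jS}M_{SS}^{-1}D(M)s-w_j(M).
$$
After changing the signs of irrelevant predictors, we may assume $\theta_j\ge0$. Then $\theta=\max_j\theta_j$ and $F_j(C)=\theta_j-1$. We call $B=\{j:\theta_j=1\}$ the set of boundary variables.

Let $\Pi_n$ be the projection onto the span of the relevant columns, and set
$$
z_j=\frac1nX_{j,n}'(I-\Pi_n)\epsilon_n,\qquad\frac1{t^*}=\max_{k\le q}\frac{(C_{SS}^{-1}s)_k}{\beta_k}.
$$
We have $0<t^*<\infty$ because $s'C_{SS}^{-1}s>0$. Finally, let $\Omega$ be the covariance matrix of $(x_j-a_j'x_S)_{q<j\le d}$. It is positive definite. Statements apply to both versions of the lasso unless one is named.

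**Theorem 2.1.** *There are random numbers $t_n^*\to t^*$ in probability such that, with probability tending to one, (a) and (b) hold for all $t>0$.*

*(a) If $\mathcal E_n(nt)$ occurs, then $t<t_n^*$ and $z_j+tF_j(C_n)\le0$ for $q<j\le d$. If $c>0$, then also $t\ge\sigma\tau_n$.*

*(b) Suppose $\theta\le1$, $\tau_n\log n\le t<t_n^*$, and $z_j+tF_j(C_n)<0$ for all $j\in B$. Then $\mathcal E_n(nt)$ occurs and the minimizer is unique.*

*(c) Given the first $d$ columns, the conditional law of $\sqrt n\,(z_j)_{q<j\le d}$ converges almost surely to $N(0,\sigma^2\Omega)$.*

**Remark 2.1.** By (b), $\rho_n\to1$ if $\theta<1$. By (a), success requires $F_j(C_n)<0$ or $z_j\le0$. Together with (c), this gives
$$
\rho_n\le\tfrac12+\tfrac12P\big(F_j(C_n)<0\big)+o(1),\qquad q<j\le d.\tag{2.1}
$$
In particular, $\limsup\rho_n\le1/2$ if $\theta>1$.

**Remark 2.2.** If $C_{SS}=I$, as in the examples of [18], our results also hold for recovery of the unsigned support. Indeed, suppose a minimizer $b$ has support $S$ and signs $\tilde s$. Then the least squares estimator on $S$ equals $b_S+t(C_n)_{SS}^{-1}D(C_n)\tilde s$. This vector has signs $\tilde s$ when $(C_n)_{SS}$ is close to $I$. Hence $\tilde s=s$ with probability tending to one.

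For $j\in B$, the derivative of $F_j$ at $C$ in the direction $xx'$ is the quadratic form
$$
Q_j(x)=(x_j-a_j'x_S)\,x_S'C_{SS}^{-1}s+\frac12\Big(\sum_{k\le q}a_{jk}s_kx_k^2-x_j^2\Big).\tag{2.2}
$$
The second term is absent for the raw lasso. In either case $Q_j$ is a nonzero form with $EQ_j(x)=0$, so it is indefinite. Let $R_{j,n}$ be the sum of $Q_j$ over the $n$ rows. Taylor's formula gives $nF_j(C_n)=R_{j,n}+O_P(n\|C_n-C\|^2)$.

If $E\|x\|^r<\infty$ with $2\le r<4$, the Marcinkiewicz–Zygmund law gives $\|C_n-C\|=o_P(n^{2/r-1})$. Therefore
$$
nF_j(C_n)=R_{j,n}+o_P(\sqrt n)\qquad\text{if }E\|x\|^{8/3}<\infty.\tag{2.3}
$$
The next two lemmas control the sign of $F_j(C_n)$.

**Lemma 2.1.** *Let $R_n$ be a random walk whose step $\xi$ has mean zero.*

*(a) If $E\xi^2=\infty$, then $|R_n|/\sqrt n\to\infty$ in probability.*

*(b) If $E|\xi|^\alpha<\infty$ with $1<\alpha\le2$, then $\sum_{n\le N}n^{-1}P(R_n\le-1)\le\alpha^{-1}\log N+O(1)$.*

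*(c) For $1/2<\kappa<1$, either $N^{-1}\sum_{n\le N}P(|R_n|\le n^\kappa)\to0$, or $\liminf_nP(R_n\le-1)\le\kappa$.*

**Lemma 2.2.** *Let $A_1,A_2,\dots$ be i.i.d. $q\times q$ matrices of rank at most one. Suppose $E\|A_1\|^\alpha<\infty$ for some $\alpha>1$, and $\det EA_1=0$. Then $P(\det\sum_{i\le n}A_i>0)$ does not tend to one.*

Lemma 2.1 rests on classical fluctuation theory. Part (a) is due to Esseen [4], and (b) is an estimate for a harmonic renewal measure; compare [7]. For $q=1$, Lemma 2.2 follows from the work of Kesten and Maller [9].

## 3 Model Selection Probability

### 3.1 Exact asymptotics on the boundary

We begin with the value of $\rho_n$ in a given model.

**Theorem 3.1.** *Assume $\theta=1$ and $E\|x\|^r<\infty$ for some $8/3\le r<4$.*

*(a) Suppose $EQ_j(x)^2<\infty$ for all $j\in B$. Let $Z$ and $Y$ be independent centered Gaussian vectors, with covariances $\sigma^2\Omega_{BB}$ and ${\rm Cov}\big((Q_j(x))_{j\in B}\big)$. Then*
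$$
\rho_n\to P\Big(\min_{0\le t\le t^*}\max_{j\in B}\,(Z_j+tY_j)\le0\Big).
$$
*If $B=\{j\}$, this limit is*
$$
\frac12+\frac1{2\pi}\arctan\Bigg(\frac{t^*}\sigma\sqrt{\frac{EQ_j(x)^2}{\Omega_{jj}}}\Bigg)<\frac34.\tag{3.1}
$$

*(b) Suppose $B=\{j\}$, $EQ_j(x)^2=\infty$ and $c<2-4/r$. Then*
$$
\rho_n=\tfrac12+\tfrac12P(R_{j,n}<0)+o(1).
$$

**Proof.** (a) By (2.3), the central limit theorem and Theorem 2.1(c), the pair $\sqrt n\,(z_B,F_B(C_n))$ converges in law to $(Z,Y)$. Put $m_n(t)=\sqrt n\max_{j\in B}(z_j+tF_j(C_n))$. Theorem 2.1 gives
$$
P\Big(\inf_{\tau_n\log n\le t<t_n^*}m_n(t)<0\Big)-o(1)\le\rho_n\le P\Big(\min_{0\le t\le t_n^*}m_n(t)\le0\Big)+o(1).
$$
Since $\tau_n\log n\to0$, both infima converge in law to $\min_t\max_j(Z_j+tY_j)$. This variable has no atom. Indeed, $Z$ has a density, and adding $h$ to every coordinate of $Z$ increases the variable by $h$. The limit follows.

If $B=\{j\}$, failure in the limit means $Z_j>0$ and $Z_j+t^*Y_j>0$. These two variables have correlation $\cos\phi$, where $\phi$ is the arctangent in (3.1). So failure has probability $1/2-\phi/(2\pi)$.

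(b) By (2.3) and Lemma 2.1(a), $\sqrt n|F_j(C_n)|\to\infty$ in probability. Moreover, $F_j(C_n)$ has the sign of $R_{j,n}$ with probability tending to one. The upper bound now follows from (2.1).

For the lower bound we use Theorem 2.1(b). On $\{R_{j,n}<0\}$, the choice $t=t^*/2$ succeeds outside an event of probability $o(1)$. On the complement take $t=\tau_n\log n$. Then
$$
\sqrt n\,t\,|F_j(C_n)|=O_P\big(n^{c/2+2/r-1+o(1)}\big)=o_P(1).
$$
By Theorem 2.1(c), this choice contributes $\frac12P(R_{j,n}\ge0)+o(1)$. ∎

### 3.2 Consistency without the irrepresentable condition

Our extremal examples are one-factor models. Given $C$ and a vector $v$ with $v'C^{-1}v<1$, let
$$
x=G+Tv,\qquad G\sim N(0,C-vv'),\tag{3.2}
$$
where $T$ is symmetric, independent of $G$, and $ET^2=1$. Put $h_n=n^{-1}\sum_{i\le n}T_i^2-1$. Since $TG$ has finite variance,
$$
C_n=C+h_nvv'+O_P(n^{-1/2}),\qquad F_j(C_n)=F_j(C+h_nvv')+O_P(n^{-1/2}).\tag{3.3}
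$$
Suppose $T$ is a standardized Student variable with $\nu\in(2,4)$ degrees of freedom. The stable limit theorem gives
$$
n^{1-2/\nu}h_n\Rightarrow H,\qquad P(H=0)=0,\qquad P(H<0)=2/\nu.\tag{3.4}
$$
Here $H$ is a centered stable variable of index $\nu/2$ with no negative jumps. For the last equality see [2, Chapter VIII].

**Theorem 3.2.** *Let $q=4$, $d=5$, $C_{SS}=I$, $C_{5S}=\frac14(1,1,1,1)$ and $\beta_1,\dots,\beta_4>0$, so that $\theta=1$. In (3.2) take*
$$
v=\tfrac12\big(1,-1,0,0,2^{-1/2}\big)'
$$
*and a standardized Student factor with $2<\nu<8/3$. Let $\lambda_n=n^{(1+\gamma)/2}$, where $\max\{c,\,4-8/\nu\}<\gamma<1$. Then the normalized lasso satisfies*
$$
P\big({\rm sign}\,\widehat\beta_n(\lambda_n)={\rm sign}\,\beta\big)\to1.
$$

**Proof.** The model is well defined because $v'C^{-1}v=2/3$. Let $M=C+hvv'$ and $u=h/4$. The vector
$$
D(M)s=(\sqrt{1+u},\sqrt{1+u},1,1)'
$$
is orthogonal to $v_S$. Hence $M_{SS}^{-1}D(M)s=D(M)s$, and
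$$
F_5(M)=\frac{1+\sqrt{1+u}}2-\sqrt{1+\frac u2}=-\frac{h^2}{512}+O(|h|^3).
$$
Since $2-4/\nu<1/2$, (3.3) and (3.4) yield
$$
n^{2-4/\nu}F_5(C_n)\Rightarrow-H^2/512,
$$
and the limit is negative almost surely.

Put $t_n=\lambda_n/n$. The inequality $\gamma>4-8/\nu$ gives $\sqrt n\,t_nF_5(C_n)\to-\infty$ in probability, whereas $\sqrt n\,z_5=O_P(1)$. Also $t_n\to0$, and $t_n\ge\tau_n\log n$ for large $n$. Theorem 2.1(b) completes the proof. ∎

### 3.3 The sharp bound in general and ultra-high dimension

We can now prove the main result.

**Theorem 3.3.** *Formula (1.2) holds for the normalized lasso for all $r\ge2$ and $0\le c<1$. For $r\ge8/3$ it also holds for the raw lasso.*

**Proof.** For $r<8/3$, apply Theorem 3.2 with $r<\nu<8/3$. From now on let $r\ge8/3$. The asserted value is then at least $3/4$.

*Upper bound.* By Remark 2.1 we may assume $\theta=1$. Fix $j\in B$, and write $\xi=Q_j(x)$ and $R_n=R_{j,n}$.

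Suppose first that $E\xi^2<\infty$. Repeat the upper estimate in the proof of Theorem 3.1(a), keeping only the constraint $j$. It bounds $\limsup\rho_n$ by (3.1). This covers every model with $r\ge4$.

Now suppose that $E\xi^2=\infty$, so that $r<4$. By (2.1), (2.3) and Lemma 2.1(a),
$$
\rho_n\le\tfrac12+\tfrac12P(R_n\le-1)+o(1).\tag{3.5}
$$
Lemma 2.1(b) with $\alpha=r/2$ gives $\liminf P(R_n\le-1)\le2/r$. Thus $\liminf\rho_n\le1/2+1/r$.

It remains to obtain the bound $1-c/4$ when $c>0$. Fix $\kappa\in(1-c/2,1)$. By Theorem 2.1(a), outside an event of probability $o(1)$, success implies
$$
nF_j(C_n)\le\frac{n|z_j|}{\sigma\tau_n}=O_P\big(n^{1-c/2+o(1)}\big).
$$
By (2.3) it then implies $R_n\le n^\kappa$, again up to probability $o(1)$. Hence
$$
\rho_n\le P(R_n\le-1)+P(|R_n|\le n^\kappa)+o(1).\tag{3.6}
$$
Apply Lemma 2.1(c).

- In the first alternative, the second probability in (3.6) has Cesàro limit zero, so its average with weights $1/n$ also tends to zero. Averaging (3.6) with these weights and using Lemma 2.1(b) gives $\liminf\rho_n\le2/r\le3/4$.
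- In the second alternative, (3.5) gives $\liminf\rho_n\le(1+\kappa)/2$.

In both cases $\liminf\rho_n\le(1+\kappa)/2$. Let $\kappa\downarrow1-c/2$.

*Lower bound.* Take any $C$ and $\beta$ with $\theta=1$ and $B=\{j\}$. For $r\ge4$, let $x$ be Gaussian. Then $EQ_j(x)^2>0$, and (3.1) tends to $3/4$ as $\sigma\downarrow0$.

For $r<4$, put $r_0=\max\{r,\,4/(2-c)\}$ and choose $r_0<\nu<4$. Since $Q_j$ is indefinite, there is a vector $v$ with $Q_j(v)>0$ and $v'C^{-1}v<1$. Use (3.2) with a Student factor with $\nu$ degrees of freedom. By (3.3),
$$
R_{j,n}=nQ_j(v)h_n+O_P(\sqrt n).
$$
By (3.4), $P(R_{j,n}<0)\to2/\nu$. Also $R_{j,n}/\sqrt n$ is not tight, so $EQ_j(x)^2=\infty$. Theorem 3.1(b) applies with any moment exponent in $(r_0,\nu)$ and gives $\rho_n\to1/2+1/\nu$. Let $\nu\downarrow r_0$. ∎

**Remark 3.1.** The upper bounds $3/4$ and $1/2+1/r$ do not use (A3). They hold for any number of additional predictors of any kind.

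**Remark 3.2.** For $r<4$, the upper limit of $\rho_n$ can be one, which is why $\rho^*$ is defined with a lower limit. To see this, take $B=\{j\}$ and $Q_j(v)>0$ as above, and fix $\alpha\in(r/2,2)$. Before standardization, let $T^2$ equal $y_k$ with probability $y_k^{-\alpha}$ for $k\ge1$, and zero otherwise. At $n=\lfloor y_k^\alpha/k\rfloor$, with probability tending to one no value of size $y_k$ or more is sampled. Hence, for a constant $K>0$,
$$
\sqrt n\,h_n\le-Ky_k^{1-\alpha/2}k^{-1/2}+O_P(y_{k-1}).
$$
If $y_k$ grows fast enough, then $E|T|^r<\infty$ and the right side tends to $-\infty$. By (3.3) and Theorem 2.1(b), $\rho_n\to1$ along these $n$.

### 3.4 The lasso without normalization

Theorem 3.2 uses the curvature introduced by normalizing the columns. Without it the moment threshold is different.

**Theorem 3.4.** *Consider the raw lasso.*

*(a) If $\theta\ge1$ and $E\|x\|^r<\infty$ for some $r>2$, then $\liminf\rho_n<1$.*

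*(b) Let $C$ and $\beta$ satisfy $\theta=1$ and $B=\{j\}$. There is a law of $x$ with covariance $C$ such that $P(\mathcal E_n(n^{(1+\gamma)/2}))\to1$ for every $\gamma\in(c,1)$.*

**Proof.** (a) We may assume $\theta_j=1$ for some $j$. If $\rho_n\to1$, then (2.1) gives $P(F_j(C_n)<0)\to1$. Let $A_i$ be the matrix $(x_S-x_js)x_S'$ evaluated at the $i$th row. The matrix determinant lemma states that
$$
\det(M_{SS}-sM_{jS})=-F_j(M)\det M_{SS}.
$$
Taking $M=C$ gives $\det EA_1=0$. Taking $M=C_n$ gives $P(\det\sum_{i\le n}A_i>0)\to1$. This contradicts Lemma 2.2 with $\alpha=r/2$.

(b) We use an unfavorable fair game in the sense of Feller [5]. In (3.2), choose $v$ with $Q_j(v)>0$ and $T$ with $P(T^2>y)\sim K/(y\log^2y)$, where $K>0$. For $b_n=n/(\log n)^{3/2}$ we have
$$
nP(T^2>b_n)\to0,\qquad E[T^2;T^2>b_n]\sim\frac K{\log n},\qquad\frac1nE[T^4;T^2\le b_n]=o(\log^{-2}n).
$$
Chebyshev's inequality gives $h_n\log n\to-K$ in probability. By (3.3), $F_j(C_n)\log n\to-KQ_j(v)<0$. Apply Theorem 2.1(b) with $t=n^{(\gamma-1)/2}$. ∎

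We have not determined the best numerical bound for the raw lasso when $2<r<8/3$. The question of consistency, however, is settled for both versions.

**Corollary 3.1.** *Assume $E\|x\|^r<\infty$, with $r\ge8/3$ for the normalized lasso or $r>2$ for the raw lasso. Then $\rho_n\to1$ if and only if (1.1) holds. Neither range of $r$ can be enlarged.*

**Remark 3.3.** For the raw lasso with a Gaussian design, $\theta\ge1$ implies $\rho_n\le3/4$ for every $n>q$, every dimension, and every noise vector independent of the design. Choose $j$ with $\theta_j\ge1$ and write $X_{j,n}=X_Sa_j+e$. Then
$$
z_j=e'(I-\Pi_n)\epsilon_n/n,\qquad F_j(C_n)=\theta_j-1+e'X_S(X_S'X_S)^{-1}s.
$$
Given $X_S$ and $\epsilon_n$, the two linear forms in $e$ are independent centered Gaussians, because their coefficient vectors are orthogonal. With probability at least $1/4$ we have $z_j\ge0$ and $F_j(C_n)>0$. On this event condition (5.1) below fails for every $t$.

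## 4 Examples

We return to the simulations of [18], with standard Gaussian noise. The numbers below are limits computed from Theorem 3.1.

In both successful examples $C_{SS}=I$, all coefficients on $S$ are positive, and there is one boundary variable
$$
x_j=U/q+e,\qquad U=x_1+\dots+x_q,\qquad e\sim N(0,1-1/q),
$$
with $e$ independent of $x_S$. For the raw lasso $Q_j=eU$, so $EQ_j^2/\Omega_{jj}=q$. For the normalized lasso,
$$
Q_j=\Big(1-\frac1q\Big)eU+\frac1{2q}\Big(\sum_{k\le q}x_k^2-\frac{U^2}q\Big)-\frac{e^2}2.
$$
The three terms are uncorrelated, which gives $EQ_j^2/\Omega_{jj}=(q-1)^2/q+1/2$.

The unsuccessful case of their Example 1 has $p=3$ and $\theta=4/3$. Remark 2.1 gives $\limsup\rho_n\le1/2$. When $z_3<0$, the small value $t=-z_3/g_3$ satisfies (5.1) below, up to an event of probability $o(1)$. So $\rho_n\to1/2$.

**Table 1.** Limits of $\rho_n$ for the examples of [18].

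| Example | $\beta_S$ | $\theta$ | Normalized | Raw |
|---|---|---|---|---|
| 1, first case | $(2,3)$ | $4/3$ | $0.500$ | $0.500$ |
| 1, second case | $(2,3)$ | $1$ | $0.676$ | $0.696$ |
| 2, second case | $(2,3,1,4)$ | $1$ | $0.664$ | $0.676$ |

Thus the successful paths in [18] illustrate events of limiting probability about two thirds.

The conditions (C1) and (C2) stated there require $\|C_{jS}\|_2\le1-\eta$ for some $\eta>0$, and a canonical correlation below one between the relevant and irrelevant predictors. Both cases of Example 1 meet these requirements, with values $\sqrt8/3$ and $1/\sqrt2$. The conditions therefore do not imply consistency. The proof in [18] takes $1-\eta<\Lambda_{\min}(C_{SS})/(2\sqrt q)$, and this choice already forces $\theta<1/2$.

Theorem 3.2 shows that the phenomenon suggested in [18] does occur. It suffices to keep the correlations of the relevant and boundary variables of their Example 2 and to give one suitable factor a heavy tail.

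## 5 Proof of Theorem 2.1 and the Lemmas

**Proof of Theorem 2.1.** With probability tending to one, $X_S$ has full rank. Let $b^0$ be the least squares estimator on $S$, and put
$$
u_n=(C_n)_{SS}^{-1}D(C_n)s,\qquad g_j=X_{j,n}'X_Su_n/n\quad(j>q).
$$
A minimizer at $\lambda=nt$ with the signs of $\beta$ must equal $b^0-tu_n$ on $S$. Its residual is $(I-\Pi_n)\epsilon_n+tX_Su_n$. As in [17, 20], the optimality conditions show that $\mathcal E_n(nt)$ is equivalent to
$$
{\rm sign}(b^0-tu_n)=s,\qquad|z_j+tg_j|\le tw_j\quad\text{for all }j>q.\tag{5.1}
$$
All minimizers have the same residual. So if these inequalities are strict, every minimizer is supported on $S$, and the minimizer is unique.

We have $b^0\to\beta_S$ and $u_n\to C_{SS}^{-1}s$ in probability. On $\{{\rm sign}\,b^0=s\}$, the first condition in (5.1) reads $t<t_n^*$, where $1/t_n^*=\max_ku_{n,k}/b^0_k$. Hence $t_n^*\to t^*$.

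We prove (c) next. Given the first $d$ columns,
$$
\sqrt n\,(z_j)_{q<j\le d}=n^{-1/2}\sum_i\hat e_i\,\epsilon_{i,n},
$$
where $\hat e_i$ is the $i$th residual in the regression of columns $q+1,\dots,d$ on $X_S$. Finite second moments imply that, almost surely, $n^{-1}\sum_i\hat e_i\hat e_i'\to\Omega$ and $\max_i\|\hat e_i\|=o(\sqrt n)$. Lindeberg's theorem gives (c).

For $q<j\le d$ we have $g_j-w_j=F_j(C_n)$, $g_j\to\theta_j$, $w_j\to1$ and $z_j=O_P(n^{-1/2})$.

For $j>d$, condition on the first $d$ columns and the noise. The $z_j$ are then i.i.d. centered Gaussians with variance $(\sigma^2+o_P(1))/n$. The $g_j$ are centered Gaussians with a common variance $O_P(1/n)$. Gaussian and chi-square tail bounds give
$$
\max_{j>d}\big(|z_j|+|g_j|+|w_j-1|\big)=O_P(\tau_n).
$$
If $c>0$, we also have $\max_{j>d}|z_j|=(\sqrt2\,\sigma+o_P(1))\tau_n$.

Now (5.1) implies $z_j+t(g_j-w_j)\le0$ and $|z_j|\le t(w_j+|g_j|)$, which proves (a).

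For (b), note that $\max_{j>q}|z_j|/t=o_P(1)$ uniformly over $t\ge\tau_n\log n$. So, with probability tending to one, the inequalities in (5.1) are strict for all $j\notin B$, and $z_j+tg_j>-tw_j$ for $j\in B$. The remaining inequalities are those assumed in (b). ∎

**Proof of Lemma 2.1.** Let $\tilde\xi$ be the difference of two independent steps. Esseen's inequality [4] states that, for an absolute constant $K$,
$$
P(|R_n|\le y)\le K\big(nE\min\{\tilde\xi^2/y^2,1\}\big)^{-1/2},\qquad y>0.\tag{5.2}
$$
Taking $y=L\sqrt n$ with $L$ fixed proves (a).

For (b) and (c) we first show that
$$
\sum_{n\ge1}\frac1nP(1\le R_n\le y)\le1+\log y,\qquad y\ge1.\tag{5.3}
$$
We use the argument behind Kac's formula for the expected maximum [8]. Let $M_n=\max_{0\le k\le n}R_k$. On $\{R_n>0\}$ we have $M_n=\xi_1+M_{n-1}'$, where $M_{n-1}'$ is the same maximum built from $\xi_2,\dots,\xi_n$. A cyclic shift of the steps preserves their law and their sum, and $E(\xi_1\mid R_n)=R_n/n$. Hence, for bounded $f$ supported in $(0,\infty)$,
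$$
E[(M_n-M_{n-1})f(R_n)]=E[\xi_1f(R_n)]=\frac1nE[R_nf(R_n)].
$$
Take $f(u)=u^{-1}\mathbf 1\{1\le u\le y\}$. Since $R_n=M_n$ whenever $M_n>M_{n-1}$, the left side of (5.3) equals
$$
E\sum_{n\ge1}\frac{M_n-M_{n-1}}{M_n}\mathbf 1\{1\le M_n\le y\}.
$$
The first nonzero term is at most one. Each later term is at most $\log(M_n/M_{n-1})$. This proves (5.3), which also applies to $-R_n$.

(b) Take $y=N^{1/\alpha}$. The von Bahr–Esseen inequality [16], $E|R_n|^\alpha\le2nE|\xi|^\alpha$, gives $\sum_{n\le N}n^{-1}P(|R_n|>y)=O(1)$. Combine this with (5.3) for $-R_n$.

(c) Suppose that the first alternative fails. Then there are $\varepsilon\in(0,1)$ and infinitely many $N$ such that, with $y=N^\kappa$,
$$
\sum_{n\le N}P(|R_n|\le y)\ge\varepsilon N.\tag{5.4}
$$
Consider large $N$ of this kind. The constants $K_1,K_2,K_3$ below do not depend on $N$. Put
$$
V=E\min\{\xi^2/y^2,1\},\qquad\mu=E[\xi;|\xi|\le y].
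$$

We first bound $V$. By (5.4), some $n\in[\varepsilon N/4,N]$ has $P(|R_n|\le y)\ge\varepsilon/2$. Then (5.2) gives $E\min\{\tilde\xi^2/y^2,1\}=O(1/N)$. If $m$ is a median of $\xi$, the weak symmetrization inequality gives
$$
V\le4E\min\{\tilde\xi^2/y^2,1\}+2m^2/y^2\le K_1/N,
$$
where we take $K_1\ge1$. Truncation at $y$ and Chebyshev's inequality yield
$$
P(|R_k-k\mu|>y/2)\le4kV.\tag{5.5}
$$

We next bound $\mu$, assuming $\mu\ne0$. Cover $\{1,\dots,N\}$ by at most $2N/L$ blocks of length $L=\lfloor\varepsilon N/(8K_1)\rfloor$. In each block, apply the strong Markov property at the first visit to $[-y,y]$. By (5.4) and (5.5),
$$
\frac{\varepsilon L}2\le\sum_{k=0}^{L-1}P(|R_k|\le2y)\le1+\frac{3y}{|\mu|}+2L^2V\le1+\frac{3y}{|\mu|}+\frac{\varepsilon L}4.
$$
Thus $|\mu|\le K_2y/N$.

For $n\le N/(2K_2)$, (5.5) now gives $P(|R_n|>y)\le4K_1n/N$. Hence $P(|R_n|>y)\le K_3n/N$ for all $n\le N$. Together with (5.3), this gives
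$$
\sum_{n\le N}\frac1nP(R_n\le-1)\le\kappa\log N+1+K_3
$$
for infinitely many $N$. The second alternative follows. ∎

**Proof of Lemma 2.2.** We may assume $\alpha\le2$. Suppose that the probability tends to one. Let $N_\mu$ be an independent Poisson variable with mean $\mu$, and put
$$
Y_\mu=\det\Big(\frac1\mu\sum_{i\le N_\mu}A_i\Big),\qquad L_\mu(u)=E\exp(-uY_\mu^+).
$$
Then $P(Y_\mu>0)\to1$ as $\mu\to\infty$. Since $\det EA_1=0$, the von Bahr–Esseen inequality gives
$$
Y_\mu=O_P(\mu^{1/\alpha-1}).\tag{5.6}
$$
We show that these two facts are incompatible.

Split the sample of size $N_{2\mu}$ by independent fair coins $\delta_i\in\{0,1\}$, and set
$$
Y_1^*=\det\Big(\frac1\mu\sum_i\delta_iA_i\Big),\qquad Y_2^*=\det\Big(\frac1\mu\sum_i(1-\delta_i)A_i\Big).
$$
By Poisson thinning, these are independent copies of $Y_\mu$. Write $E_\delta$ and $P_\delta$ for averaging over the coins only. Each $A_i$ has rank at most one, so $Y_1^*$ is affine in each $\delta_i$ and has total degree at most $q$. In particular, $E_\delta Y_1^*=Y_{2\mu}$.

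Bonami's inequality [13, Chapter 9] states that $\|f\|_4\le3^{q/2}\|f\|_2$ for a polynomial $f$ of degree at most $q$ in fair coins. Hölder's inequality then gives $\|f\|_2\le3^q\|f\|_1$. By the Cauchy–Schwarz inequality,
$$
E_\delta(Y_1^*)^-\le3^qP_\delta(Y_1^*<0)^{1/2}\,E_\delta|Y_1^*|.
$$
Here $P_\delta(Y_1^*<0)\to0$ in probability. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2<2^{1-1/\alpha}$. With probability tending to one,
$$
Y_{2\mu}\ge\frac{E_\delta(Y_1^*)^+}{1+\varepsilon}=\frac{E_\delta[(Y_1^*)^++(Y_2^*)^+]}{2(1+\varepsilon)}.
$$
Two applications of Jensen's inequality now give, uniformly in $u\ge0$,
$$
L_{2\mu}\big((1+\varepsilon)^2u\big)\le L_\mu\big((1+\varepsilon)u/2\big)^2+o(1)\le L_\mu(u)^{1+\varepsilon}+o(1).
$$

Choose $\mu_0$ so large that $P(Y_{\mu_0}>0)>1/2$ and the error term is at most $1/2-2^{-1-\varepsilon}$ for all $\mu\ge\mu_0$. Then choose $u_0$ with $L_{\mu_0}(u_0)\le1/2$. By induction,
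$$
L_{2^k\mu_0}\big((1+\varepsilon)^{2k}u_0\big)\le1/2\qquad\text{for all }k.
$$
By (5.6) and the choice of $\varepsilon$, however, $(1+\varepsilon)^{2k}Y_{2^k\mu_0}\to0$ in probability. So the left side tends to one, a contradiction. ∎
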